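# An Optimal Initial Point Selection Technique for Descent Methods in Convex Multi-objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, an initial point selection technique is developed which makes any descent method recover the whole Pareto front of a convex problem with $m$ objectives. The method is treated as a black box. It is run on the objectives, or on a subset of them, and may return any weak efficient point that is no worse than its initial point. The technique uses no scalarized problem, multiplier or derivative. It is proved that $O(\log^m(1/\epsilon))$ runs reach any prescribed attainable objective vector to accuracy $\epsilon$, and that $O(\epsilon^{-(m-1)/2})$ runs approximate the entire front by convex combinations. Neither bound depends on the number $n$ of variables, and the second is optimal. In contrast, initial points drawn in advance from any distribution can require exponentially many runs in $n$, even for two quadratics. It is also shown that no subset of the objectives can be omitted.

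## 1 Introduction

The solution of a multi-objective optimization problem is a set of trade-offs, and the usual goal is to approximate all of it. Scalarization methods select a trade-off through weights or reference points. Descent methods avoid such parameters and decrease all objectives together. They include steepest descent [12], Newton's method [11] and proximal gradient methods [2, 22]. The price is that the user does not decide which efficient point a run will produce.

For scalarization methods, approximation of a convex front is well understood. Sandwich and outer approximation algorithms reach accuracy $\epsilon$ with $O(\epsilon^{-(m-1)/2})$ scalar problems [3, 15, 21], which is the order of the best polyhedral approximation [7, 10]. See [9] for a competitive analysis with two objectives. These algorithms choose the scalar problems and learn a supporting hyperplane from each solution. A descent method used as a black box offers neither possibility.

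Recently Ansary [1] proposed a trust region proximal gradient method for convex composite problems, whose ratio test makes every objective decrease. Fronts are generated there from random initial points. It is reported that they are sometimes poorly distributed, and the design of an initial point selection technique is left open. The closest earlier techniques maintain a list of points. They spread it by steps on subsets of the objectives [8, 13, 16, 17] or by steps from the middle of large gaps [18]. Their analyses establish stationarity properties. To our knowledge, none bounds the part of the front that remains uncovered.

In this paper, the problem is solved for all descent methods at once.

- The choice of initial points and subsets is enough to steer the method to any attainable target in polylogarithmically many runs (Theorem 1). In the language of [20], descent solves the gap problem.
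- The whole front is obtained in $O(\epsilon^{-(m-1)/2})$ runs (Theorem 2). No smaller order is possible, even if the problem is known in advance (Theorem 4). So, for fixed $m$, an adversarial descent method needs no more runs, up to a constant, than the best scalarization scheme needs in the worst case.
- Adaptivity and subsets are both indispensable (Theorems 5 and 6).

Several ingredients are borrowed. Descent on subsets of the objectives is used in [8, 16]. Boxes of largest area guide the scalarizations in [14], and our Lemma 2 resembles the calculation behind the Nash bargaining solution [19]. Lemma 4 is an anisotropic form of the construction in [7, 10], used from coarse to fine as in [4]. The new points are that a largest box forces progress whatever the solver does, and that refining all box shapes together removes the logarithmic losses.

The paper is organized as follows. Section 2 fixes the model. Section 3 develops the selection technique, and Section 4 bounds its number of runs. Section 5 gives the examples behind the lower bounds.

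## 2 Preliminaries

Consider the problem
$$(MOP):\quad \min_{x\in\mathbb R^n}\ F(x)=(F_1(x),\dots,F_m(x)),\qquad m\ge2,$$
where each $F_j:\mathbb R^n\to\mathbb R$ is convex. This covers the composite objectives $F_j=f_j+g_j$ of [1]. Write $\Lambda_m=\{1,\dots,m\}$. The vector of ones is $\mathbf 1$, the unit vectors are $e_j$, and vector inequalities are componentwise.

**Definition 1.** Let $\emptyset\ne J\subseteq\Lambda_m$ and $\eta\ge0$. A point $x$ is *$\eta$-weak efficient for $J$* if no $x'$ satisfies $F_j(x')<F_j(x)-\eta$ for all $j\in J$. A *descent solver with tolerance $\eta$* receives an initial point $x$ and a set $J$, and returns a point $x^+$ such that

- (S1) $F_j(x^+)\le F_j(x)$ for all $j\in J$;
- (S2) $x^+$ is $\eta$-weak efficient for $J$.

One call of the solver is a *run*.

The output may depend on the history and may be chosen by an adversary. Objectives outside $J$ may increase.

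**Note 1.** The method of [1], applied to $(F_j)_{j\in J}$, satisfies (S1), because its ratio test uses the smallest of the actual reductions. Whenever a subsequence of its iterates converges to a critical point, that point is weak efficient by convexity. Late members of the subsequence then satisfy (S2) for any given $\eta>0$. The same applies to the methods of [2, 11, 12, 22] under their convergence assumptions.

We assume that bounds $lb\le F(x^+)\le ub$, valid for all possible outputs, are known. Such bounds exist if every $F_j$ has bounded level sets, since by (S2) the outputs lie in $\bigcup_j\{x:F_j(x)\le F_j(0)+\eta\}$. We measure $F_j$ from $lb_j$ in units of $ub_j-lb_j$. Thus **all outputs have values in $[0,1]^m$**. Tolerances and accuracies refer to these units.

Let $U$ be the closure of the convex set $F(\mathbb R^n)+\mathbb R^m_+$. By (S1) with $J=\Lambda_m$,
$$U=(U\cap[0,1]^m)+\mathbb R^m_+ .$$
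Hence, for $\lambda\ge0$, the minimum $\sigma(\lambda)=\min_{y\in U}\lambda^Ty$ is attained in $[0,1]^m$. By (S2), every run on $J$ has the following property:
$$\text{for each }y\in U\text{ there is }j\in J\text{ with }F_j(x^+)\le y_j+\eta. \tag{1}$$

Let $X\neq\emptyset$ be the set of outputs obtained so far, and put
$$P=Co\,F(X)+\mathbb R^m_+\subseteq U,$$
where $Co$ denotes the convex hull. For $q\in P$, a linear program gives convex weights $w_x$ with $\sum_{x\in X}w_xF(x)\le q$. The point $x(q)=\sum_{x\in X}w_x x$ then satisfies
$$F(x(q))\le q. \tag{2}$$
Every initial point after the first will be of this form. By separation,
$$U+r\subseteq P\iff \min_{p\in P}\lambda^Tp\le\sigma(\lambda)+\lambda^Tr\quad\text{for all }\lambda\ge0. \tag{3}$$

Two classical facts are needed.

- If $o$ is the centroid of a convex body $S\subset\mathbb R^m$, then $o-S\subseteq m(S-o)$; see [6].
- If $a$ is uniformly distributed on the unit sphere of $\mathbb R^n$, $\|\omega\|=1$ and $0<t<1$, then [5, Lemma 2.2]
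$$\Pr(a^T\omega>t)\le e^{-nt^2/2}. \tag{4}$$

**Lemma 1.** *Let $S\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $0<\tau<1$. There is a set $T\subset S$ with $|T|\le(1+2m/\tau)^m$ which meets $(1-\tau)z+\tau S$ for every $z\in S$.*

**Proof:** Use the norm with unit ball $S_0=(S-o)\cap(o-S)$, where $o$ is the centroid. Then $S-o\subseteq mS_0$. Let $T$ be a maximal subset of $S$ with pairwise distances greater than $\tau$. The balls of radius $\tau/2$ around its points are disjoint and lie in a ball of radius $m+\tau/2$. This bounds $|T|$. By maximality, $T$ meets the set $(1-\tau)z+\tau o+\tau S_0$, which is contained in $(1-\tau)z+\tau S$. ∎

## 3 An initial point selection technique for $(MOP)$

Suppose a run starts on a facet of $P$. The solver decides which objective to lower. If that objective has a tiny coefficient in the normal of the facet, $P$ hardly grows. We therefore look for a start at which all objectives count equally. For $c\ge0$ with $c\notin P$, consider the sub problem
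$$B(c):\quad \max\ \prod_{j\in\Lambda_m}\rho_j\quad\text{s.t.}\quad 0\le\rho\le2\cdot\mathbf 1,\qquad c+\rho\notin \operatorname{int}P .$$
It asks for the largest box with lower corner $c$ below $P$. It splits into one concave maximization in $\mathbb R^m$ for each facet of $P$.

**Lemma 2.** *Let $\rho$ solve $B(c)$ and put $J=\{j:\rho_j<2\}$. Then $\rho>0$, $J\ne\emptyset$, $c+\rho\in P$, and*
$$\sum_{j\in J}\frac{p_j-c_j}{\rho_j}\ge|J|\qquad\text{for all }p\in P. \tag{5}$$

**Proof:** The feasible set is compact and contains all small $\rho\ge 0$, so $\rho>0$. Since $\mathbf 1\in P$, the point $c+2\cdot\mathbf 1$ is interior to $P$, so $J\neq\emptyset$.

Put $q=c+\rho$. If $q\notin P$, a component in $J$ could be increased. Hence $q$ is a boundary point of $P$, and there is $\nu\ge0$, $\nu\ne0$, with $\nu^Tp\ge\nu^Tq$ on $P$. For $j\notin J$ we have $q_j\ge2$. As $F(X)\subset[0,1]^m$, this gives $q-e_j\in P$, and so $\nu_j=0$.

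Every $\rho'\in[0,2]^m$ with $\nu^T\rho'\le\nu^T\rho$ is feasible for $B(c)$. Thus $\rho$ maximizes $\sum_j\ln\rho'_j$ under these linear constraints. The KKT conditions give $\mu>0$ with $\mu\nu_j=1/\rho_j$ for $j\in J$. Now (5) is the inequality $\mu\nu^T(p-c)\ge\mu\nu^T\rho$. ∎

**Algorithm 1.** (Steering to a target $y\in\mathbb R^m$ with accuracy $r\in(0,1]^m$)

- **Step 1.** If $y$ has a negative component, stop with failure. Otherwise put $c=y+r/4$.
- **Step 2.** If $y+r/2\in P$, stop with success.
- **Step 3.** Solve $B(c)$ to obtain $\rho$ and $J$. Run the solver from $x(c+\rho)$ on $J$. Add the output $x^+$ to $X$ and update $P$.
- **Step 4.** If $F_j(x^+)>c_j$ for all $j\in J$, stop with failure. Otherwise go to Step 2.

For $M\ge1$, define
$$N(M)=\Big\lfloor\big(2+m(m+1)\ln(4M)\big)^m\Big\rfloor .$$

**Lemma 3.** *Suppose $\eta\le\frac14\min_jr_j$.*

(i) *Algorithm 1 fails only if $y\notin U$.*

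(ii) *If every $\rho$ computed in Step 3 satisfies $\rho\le Mr$, the algorithm stops after at most $N(M)$ runs.*

**Proof:** Part (i) follows from $U\subseteq\mathbb R^m_+$ and (1), because $y_j+\eta\le c_j$.

For (ii), note that $c+r/4\notin P$ in Step 3. So $c\notin P$, and $r/4$ is feasible for $B(c)$. Hence $\prod_j(\rho_j/r_j)\ge4^{-m}$, and every ratio $\rho_j/r_j$ lies in $[4^{-m}M^{1-m},M]$. Since $\ln(1+1/m)\ge1/(m+1)$, this interval is covered by at most $1+m(m+1)\ln(4M)$ intervals of the form $[t,(1+1/m)t]$.

Label each run by recording, for every $j$, either that $j\notin J$ or an interval containing $\rho_j/r_j$. There are at most $N(M)$ labels.

Suppose two runs have the same label, and hence the same $J$. Let $\rho$ and $u=F(x^+)$ belong to the earlier run, and $\rho'$ to the later one. By (2) and (S1), $u_j-c_j\le\rho_j\le(1+1/m)\rho_j'$ for all $j\in J$. The algorithm did not stop after the earlier run, so $u_j-c_j\le0$ for at least one $j\in J$. Therefore
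$$\sum_{j\in J}\frac{u_j-c_j}{\rho'_j}\le(|J|-1)\Big(1+\frac1m\Big)<|J| .$$
But $u\in P$ when $\rho'$ is computed. This contradicts (5). ∎

**Theorem 1.** *Let $0<\epsilon\le1/2$, $\eta\le\epsilon/2$ and $y\in\mathbb R^m$. After one arbitrary run and at most $N(1/\epsilon)$ further runs, Algorithm 1 with $r=2\epsilon\mathbf 1$ does one of the following. It finds $x\in Co\,X$ with $F(x)\le y+\epsilon\mathbf 1$, or it correctly reports that no $x$ satisfies $F(x)\le y$.*

**Proof:** Apply Lemma 3 with $M=1/\epsilon$. In case of success, take $x=x(y+\epsilon\mathbf 1)$. ∎

Next we construct targets that halve the error of $P$. The difficulty is that $U$ is unknown, so the targets must be computed from $P$ alone.

Fix $r\in(0,1]^m$ and $l\in\Lambda_m$, and put $\tau=1/(26m)$. For each grid point $s=(s_j)_{j\ne l}$ with $s_j\in\sqrt{r_j}\,\mathbb Z\cap[-3,2]$, define
$$\Phi_s(p)=\frac{p_l}{r_l}+\sum_{j\ne l}\frac{(p_j-s_j)^2}{2r_j},\qquad \phi_s=\min_{p\in P}\Phi_s(p),$$
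$$S_s=\{p\in P-2r:\ \Phi_s(p)\le\phi_s+m\}.$$
The set $S_s$ is compact and convex. A minimizer of $\Phi_s$ on $P$ lies in its interior. Let $T_s\subset S_s$ be given by Lemma 1, and define the target set
$$Y(r,l)=\bigcup_s\,(T_s+2\tau r).$$
There are at most $6/\sqrt{r_j}$ values of $s_j$. Hence
$$|Y(r,l)|\le 6^{m-1}(1+52m^2)^m\prod_{j\ne l}r_j^{-1/2}. \tag{6}$$

**Lemma 4.** *Suppose $U+2r\subseteq P$. Let $\lambda\ge0$, $\lambda\ne0$, satisfy $\lambda_jr_j\le2\lambda_lr_l$ for all $j$. Then there is $y\in Y(r,l)\cap U$ with*
$$\lambda^Ty\le\sigma(\lambda)+\tfrac12\lambda^Tr .$$

**Proof:** Scale $\lambda$ so that $\lambda_lr_l=1$. Then $1\le\lambda^Tr\le2m-1$. Choose $z\in U\cap[0,1]^m$ with $\lambda^Tz=\sigma(\lambda)$.

For $j\ne l$, the number $z_j-\lambda_jr_j$ lies in $[-2,1]$. So there is a grid point $s$ with
$$s_j=z_j-\lambda_jr_j+\delta_j,\qquad |\delta_j|\le\tfrac12\sqrt{r_j}.$$
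Expanding the squares gives, for every $p$,
$$\Phi_s(p)-\Phi_s(z)=\lambda^T(p-z)+\sum_{j\ne l}\frac{(p_j-z_j)^2-2\delta_j(p_j-z_j)}{2r_j}. \tag{7}$$
Each term of the sum is at least $-\delta_j^2/(2r_j)\ge-1/8$. Thus
$$\lambda^T(p-z)\le\Phi_s(p)-\Phi_s(z)+m/8\qquad\text{for every }p. \tag{8}$$

On $P\subseteq U$ the left side of (8) is nonnegative, so $\Phi_s(z)\le\phi_s+m/8$. Also $z\in P-2r$. Hence $z\in S_s$.

Next use (7) at the point $p=z+2r\in P$. Each term of the sum is then at most $2r_j+2|\delta_j|\le3$, and therefore
$$\phi_s\le\Phi_s(z)+(4m-2)+3(m-1).$$
Together with (8), this gives
$$\lambda^T(p-z)\le9m\qquad\text{for all }p\in S_s .$$

By Lemma 1, $T_s$ contains a point $(1-\tau)z+\tau p$ with $p\in S_s$. The corresponding target is
$$y=(1-\tau)z+\tau(p+2r).$$
Since $p+2r\in P\subseteq U$ and $U$ is convex, $y\in U$. Finally,
$$\lambda^T(y-z)\le\tau(9m+4m)=\tfrac12\le\tfrac12\lambda^Tr. \qquad ∎$$

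### 3.1 Algorithm

If all objectives are refined at the same rate, the boxes in Algorithm 1 can be very long, and each target may cost a power of $\log(1/\epsilon)$. We avoid this by refining all accuracy vectors of a given volume together. For a vector $\alpha$ of $m$ nonnegative integers, write
$$|\alpha|=\sum_j\alpha_j,\qquad r(\alpha)=(2^{-\alpha_1},\dots,2^{-\alpha_m}).$$

**Algorithm 2.** (Initial point selection for $(MOP)$)

- **Step 1.** Run the solver on $\Lambda_m$ from any point. Put $K=\lceil\log_2(1/\epsilon)\rceil$ and $k=1$.
- **Step 2.** For each $\alpha$ with $|\alpha|=k$, choose $l$ with $\alpha_l=\max_j\alpha_j$ and form $Y(r(\alpha),l)$ from the current $P$. Apply Algorithm 1 with accuracy $r(\alpha)$ to each target in this set. Interrupt each application after $N(4^m)$ runs.
- **Step 3.** If $k=mK$, stop. Otherwise put $k:=k+1$ and go to Step 2.

The algorithm sees only the outputs of the solver and their objective values. Apart from forming the points $x(q)$, all its computations take place in $\mathbb R^m$.

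## 4 Convergence analysis of Algorithm 2

Throughout this section, $0<\epsilon\le1/2$ and $\eta\le\frac14(\epsilon/2)^m$. Since $2^{-mK}\ge(\epsilon/2)^m$, Lemma 3 applies to every accuracy vector used. We show that phase $k$ establishes
$$(I_k):\qquad U+r(\alpha)\subseteq P\quad\text{for all }\alpha\text{ with }|\alpha|=k .$$
Property $(I_0)$ holds after Step 1, because $U\subseteq\mathbb R^m_+$ and $\mathbf 1\in P$. Once true, $(I_k)$ remains true, since $P$ only grows.

The first lemma shows that an attainable target costs a bounded number of runs.

**Lemma 5.** *Suppose $(I_{k-1})$ holds. Let $|\alpha|=k$, $r=r(\alpha)$ and $y\in U$. Then Algorithm 1 achieves $y+r/2\in P$ within $N(4^m)$ runs.*

**Proof:** By Lemma 3, it suffices to show that $\rho_j\le2^{2m-1}r_j$ for every $j$ and every $\rho$ computed in Step 3.

If $\alpha_j\le2m-2$, this follows from $\rho_j\le2$. Otherwise define $\beta$ by
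$$\beta_j=\alpha_j-(2m-1),\qquad \beta_i=\alpha_i+2\quad(i\ne j).$$
Then $\beta\ge0$ and $|\beta|=k-1$, so $y+r(\beta)\in P$. The vector $r(\beta)$ has $j$-th component $2^{2m-1}r_j$ and other components $r_i/4$.

Recall that $\rho>0$. If $\rho_j>2^{2m-1}r_j$, then $c+\rho=y+r/4+\rho$ exceeds $y+r(\beta)$ in every component. It is then interior to $P$, which contradicts feasibility in $B(c)$. ∎

**Lemma 6.** *If $(I_{k-1})$ holds at the start of phase $k$, then $(I_k)$ holds at its end.*

**Proof:** Fix $\lambda\ge0$, $\lambda\ne0$. Let $\alpha$ minimize $\lambda^Tr(\alpha)$ subject to $|\alpha|=k$. Put $r=r(\alpha)$, and let $l$ be the index chosen for $\alpha$ in Step 2. Then $\alpha_l\ge1$.

For $j\ne l$, comparison with $\alpha-e_l+e_j$ gives
$$0\le\lambda^Tr(\alpha-e_l+e_j)-\lambda^Tr=\lambda_lr_l-\tfrac12\lambda_jr_j .$$
Moreover $r(\alpha-e_l)\le2r$, so $(I_{k-1})$ gives $U+2r\subseteq P$.

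Thus Lemma 4 applies, and provides a target $y\in U$ with $\lambda^Ty\le\sigma(\lambda)+\frac12\lambda^Tr$. By Lemma 5, $y+r/2\in P$ at the end of the phase. Hence, for every $\beta$ with $|\beta|=k$,
$$\min_{p\in P}\lambda^Tp\le\sigma(\lambda)+\lambda^Tr\le\sigma(\lambda)+\lambda^Tr(\beta).$$
As $\lambda$ was arbitrary, (3) gives $(I_k)$. ∎

We can now prove the main result.

**Theorem 2.** *For every convex $(MOP)$ and every descent solver as above, Algorithm 2 makes at most*
$$C_m\,\epsilon^{-(m-1)/2}$$
*runs, where $C_m=m^{O(m)}$ depends only on $m$. At termination $U+\epsilon\mathbf 1\subseteq P$. In particular, for every $x\in\mathbb R^n$ there is $\hat x\in Co\,X$ with*
$$F(\hat x)\le F(x)+\epsilon\mathbf 1 . \tag{9}$$

**Proof:** By Lemma 6, $(I_{mK})$ holds at termination. Taking $\alpha=K\mathbf 1$ gives $U+\epsilon\mathbf 1\subseteq P$, and (9) follows from (2).

It remains to count the runs. By (6), a vector $\alpha$ in phase $k$ causes at most $A_m2^{(k-\alpha_l)/2}$ runs, where
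$$A_m=6^{m-1}(1+52m^2)^mN(4^m)=m^{O(m)}.$$
Put $w=\alpha_l\mathbf 1-\alpha\ge0$. Then $\alpha_l=(k+|w|)/m$. So, for fixed $k$, the vector $w$ determines $\alpha$, and
$$\frac{k-\alpha_l}{2}=\frac{k(m-1)}{2m}-\frac{|w|}{2m}.$$
Summing over all nonnegative integer vectors $w$ gives
$$\sum_{|\alpha|=k}2^{(k-\alpha_l)/2}\le 2^{k(m-1)/(2m)}\big(1-2^{-1/(2m)}\big)^{-m}\le(4m)^m\,2^{k(m-1)/(2m)} .$$
These bounds grow geometrically in $k$, with ratio at least $2^{1/4}$. Since $2^K\le2/\epsilon$, the total number of runs is at most
$$1+7A_m(4m)^m(2/\epsilon)^{(m-1)/2}. \qquad ∎$$

In computations, a finite and well distributed set of solutions is usually wanted instead of a convex hull. It is obtained as follows.

**Theorem 3.** *After Algorithm 2, at most $(\lceil1/\epsilon\rceil+1)^{m-1}$ further runs produce a set $W$ of $\eta$-weak efficient points with the following properties.*

(i) *For every $x$ there is $x'\in W$ with $F(x')\le F(x)+2\epsilon\mathbf 1$.*

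(ii) *If $x$ minimizes $\lambda^TF$, where $\sum_j\lambda_j=1$ and $\lambda\ge\kappa\mathbf 1>0$, then this $x'$ satisfies $\|F(x')-F(x)\|_\infty\le2\epsilon/\kappa$.*

**Proof:** Keep $P$ fixed. For each $v\in\{0,\epsilon,\dots,\lceil1/\epsilon\rceil\epsilon\}^{m-1}$ such that the line $\{v\}\times\mathbb R$ meets $P$, let $q$ be the lowest point of $P$ on that line. Run the solver from $x(q)$ on $\Lambda_m$, and let $W$ be the set of outputs.

Given $x$, Theorem 2 provides $p\in Co\,F(X)\subset[0,1]^m$ with $p\le F(x)+\epsilon\mathbf 1$. Round the first $m-1$ components of $p$ up to the grid. The corresponding $q$ satisfies $q\le F(x)+2\epsilon\mathbf 1$, and (S1) gives (i).

For (ii), the inequality $\lambda^TF(x')\ge\lambda^TF(x)$ and (i) give
$$\lambda_j\big(F_j(x)-F_j(x')\big)\le\sum_{i\ne j}\lambda_i\big(F_i(x')-F_i(x)\big)\le2\epsilon. \qquad ∎$$

**Note 2.** A tolerance of order $\epsilon^m$ is harmless for a linearly convergent solver. For a slower solver, $\eta\le\epsilon/8$ suffices at the cost of a logarithmic factor. In phase $k=1,\dots,K$, use only $r=2^{-k}\mathbf 1$, with all the sets $Y(r,l)$, $l\in\Lambda_m$, and do not interrupt Algorithm 1. Lemma 4 applies with $l$ the index of the largest component of $\lambda$, and Lemma 3 applies with $M=2^{k+1}$. By (3), phase $k$ establishes $U+2^{-k}\mathbf 1\subseteq P$. The total is $O(\epsilon^{-(m-1)/2}\log^m(1/\epsilon))$ runs.

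## 5 Examples

The three examples in this section show that the number of runs, the adaptivity and the use of subsets are all necessary. The first is the classical extremal example of polyhedral approximation.

**Example 1.** Let $n=m$, let $\mathcal B$ be the ball with center $o=\frac12\mathbf 1$ and radius $\frac12$, and put
$$F_j(x)=x_j+2\operatorname{dist}(x,\mathcal B).$$
A point outside $\mathcal B$ is strictly dominated by its projection onto $\mathcal B$. So all weak efficient points lie in $\mathcal B\subset[0,1]^m$, where $F(x)=x$.

**Theorem 4.** *In Example 1, every set $X$ of weak efficient points satisfying (9) has at least $c_m\epsilon^{-(m-1)/2}$ elements. Every set $W$ satisfying Theorem 3(i) has at least $c_m\epsilon^{-(m-1)}$ elements. Here $c_m>0$ depends only on $m$.*

**Proof:** For a unit vector $\omega\ge0$, the point $z_\omega=o-\omega/2$ minimizes $\omega^TF$. By (9), some $x\in X$ satisfies $\omega^T(x-z_\omega)\le\sqrt m\,\epsilon$. Since $\|x-o\|\le\frac12$,
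$$\|x-z_\omega\|^2\le\tfrac12+\omega^T(x-o)=\omega^T(x-z_\omega)\le\sqrt m\,\epsilon .$$
So balls of radius $m^{1/4}\epsilon^{1/2}$ around the points of $X$ cover a fixed $(m-1)$-dimensional piece of a sphere. This gives the first bound.

For the second, restrict to the unit vectors $\omega\ge\mathbf 1/(2\sqrt m)$. The argument for Theorem 3(ii), with $\kappa=1/(2m)$, shows that every such $z_\omega$ is within $4m\epsilon$ of $F(W)$ in the maximum norm. The same covering argument applies. ∎

**Example 2.** For a unit vector $a\in\mathbb R^n$, put
$$f_1(x)=\tfrac12\|x\|^2,\quad g_1=0,\qquad f_2(x)=\tfrac12\|x-a\|^2,\quad g_2(x)=\|x\|^2 .$$
Both objectives $F_j=f_j+g_j$ have condition number one. The efficient set is the segment from $0$ to $a/3$.

We apply the method of [1], with $B_j(x^0)=I$ and stopping tolerance zero. Its step minimizes $\max_jQ_j(x^k,d)$ over $\|d\|\le\Delta_k$, where
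$$Q_j(x,d)=\nabla f_j(x)^Td+\tfrac12d^TB_j(x)d+g_j(x+d)-g_j(x).$$

**Theorem 5.** *Let $N$ initial points be drawn from any joint distribution, and let $0<t<1$. There is a unit vector $a$ for which the following holds with probability at least $1-Ne^{-nt^2/2}$. In each of the $N$ runs on Example 2, all iterates from some index on have norm at most $t$.*

**Proof:** Both $f_j$ have Hessian $I$, so the modified BFGS update keeps $B_j=I$. Hence $Q_j(x,d)=F_j(x+d)-F_j(x)$. The ratio of actual to predicted reduction is always one, so all steps are accepted and the radius never decreases.

Let $x^0=\|x^0\|\omega$ with $\|\omega\|=1$, and suppose $a^T\omega\le t$. Suppose $x^k=\xi\omega$ with $\xi>t$. The step $d=-\min\{\Delta_k,\xi\}\omega$ minimizes $Q_1$ over the trust region and leads to a point $\xi'\omega$ with $0\le\xi'<\xi$. Since $F_2(x)-F_1(x)=\|x\|^2-a^Tx+\frac12$,
$$Q_2(x^k,d)-Q_1(x^k,d)=(\xi'-\xi)(\xi'+\xi-a^T\omega)\le0 .$$
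So $d$ also minimizes $\max_jQ_j$, and it is the only minimizer by strict convexity. The iterates therefore move along the ray until $\|x^k\|\le t$, which takes finitely many steps. The inequality then persists, because $F_1$ does not increase.

Now draw $a$ uniformly from the sphere, independently of the initial points. By (4), $a^T\omega\le t$ holds for all $N$ initial points with probability at least $1-Ne^{-nt^2/2}$. Some fixed $a$ achieves at least this probability. ∎

For instance, take $t=1/6$ and $N\le\frac12e^{n/72}$. With probability at least $1/2$, the limits of all runs, and all their convex combinations, miss half of the efficient set. They satisfy $F_2\ge3/8$, whereas $\min F_2=1/3$. Algorithm 2 approximates this front in $O(\epsilon^{-1/2})$ runs for every $n$.

**Example 3.** Fix $\emptyset\ne J_0\subseteq\Lambda_m$ and a unit vector $a\in\mathbb R^n$. The variable is $x=(p,\xi)\in\mathbb R^{J_0}\times\mathbb R^n$. Let $\Sigma$ be the standard simplex of $\mathbb R^{J_0}$, and put $\psi(\xi)=\|\xi\|-2a^T\xi+\|\xi\|^2$. Define the convex objectives
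$$F_j(x)=\begin{cases}\max\{0,\ p_j+\psi(\xi)\}+\operatorname{dist}(p,\Sigma), & j\in J_0,\\[2pt] \|\xi\|, & j\notin J_0.\end{cases}$$

**Theorem 6.** *Consider any adaptive, possibly randomized, selection rule which sees only the outputs and their objective values. It may use arbitrary initial points, but it never runs the solver on $J_0$. Let $N\ge1$. There are a unit vector $a$ and a solver for Example 3, with $\eta=0$ and values in $[0,1]^m$, for which the following holds with probability at least $1-Ne^{-n/8}$. After $N$ runs, (9) fails for every $\epsilon<\min\{1/4,1/m\}$.*

**Proof:** Let $\pi$ be the projection of $p$ onto $\Sigma$. Then $F(\pi,\xi)\le F(p,\xi)$. If $\psi(\xi)\ge0$, then also $F(\pi,0)\le F(p,\xi)$. So every point is weakly dominated by a point of the compact set
$$C=\Sigma\times\{\xi:\psi(\xi)\le0\}.$$
On $C$ we have $\|\xi\|\le1$, and hence $F\in[0,1]^m$.

The solver answers a run from $(p,\xi)$ on $J$ as follows.

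- If $J_0\not\subseteq J$, it returns $(e_i,0)$, where $i$ is the smallest index in $J_0\setminus J$. All objectives in $J$ vanish there.
- If $J\supsetneq J_0$ and $a^T\xi\le\|\xi\|/2$, it returns $(\pi,0)$. Here $\psi(\xi)\ge0$, so (S1) holds. An objective in $J\setminus J_0$ vanishes at the output, so (S2) holds.
- Otherwise it minimizes $\sum_{j\in J}F_j$ over the points of $C$ satisfying (S1).

In the first two cases, the output and its value do not depend on $a$. Fix the random choices of the rule, and consider the $N$ initial points that it generates when all its runs are answered as in those two cases. These points do not depend on $a$.

For uniformly random $a$, (4) shows that all of them satisfy $a^T\xi\le\|\xi\|/2$ with probability at least $1-Ne^{-n/8}$. On that event they are the actual initial points, and $X\subset\Sigma\times\{0\}$. By averaging, some fixed $a$ achieves at least this probability.

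Every $\hat x\in\Sigma\times\{0\}$ has $F_j(\hat x)\ge1/|J_0|$ for some $j\in J_0$. On the other hand, $\psi(a/2)=-1/4$. So the point $x=(\mathbf 1/|J_0|,\,a/2)$ satisfies
$$F_j(x)=\max\{0,\ 1/|J_0|-1/4\}\qquad\text{for all }j\in J_0 .$$
Hence (9) fails at $x$ for every $\epsilon<\min\{1/4,1/m\}$. ∎

## 6 Conclusion

In this paper, an initial point selection technique has been constructed for convex multi-objective problems, which answers the question left open in [1]. It turns any descent solver into a method that approximates the entire Pareto front with the optimal order $\epsilon^{-(m-1)/2}$ of runs, independently of the number of variables. Initial points fixed in advance cannot achieve this, and neither can a rule that omits a subset of the objectives.

The results are worst case bounds. The constant $C_m$ has not been optimized, and no numerical experiments are reported. It remains open whether the power of the logarithm in Theorem 1 can be lowered, and whether Theorem 2 holds without any logarithmic factor for a tolerance of order $\epsilon$.
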